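\documentclass[11pt]{article}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\pos}[1]{\left[#1\right]^{+}}
\newcommand{\DDID}{\textup{\textsf{DDID}}}
\newcommand{\DSEL}{\textup{\textsf{DDID-Sel}}}
\newcommand{\XC}{\textup{\textsf{X3C}}}
\newcommand{\UFS}{\textup{\textsf{Unit-Fraction-Sum}}}
\newcommand{\BS}{\textup{\textsf{Binary-System}}}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Robust selection with decision-dependent information discovery\\ is strongly NP-hard and has an EPTAS but no FPTAS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the selection problem with decision-dependent information discovery (DDID) under the budget polytope: $q$ out of $n$ uncertain costs are queried, after which $p$ items must be chosen. Chen, German, Omer and Poss showed that the problem is NP-complete for $p=2$, by a reduction that excludes neither pseudo-polynomial algorithms nor approximation schemes. We strengthen their theorem in two ways. The problem is strongly NP-complete for every fixed $p\geq2$ and every fixed budget $\Gamma>0$. When $p$ and $\Gamma$ belong to the input, it has no fully polynomial-time approximation scheme (FPTAS) unless P${}={}$NP. We match the second result with two algorithms for non-negative costs: an efficient polynomial-time approximation scheme (EPTAS) for arbitrary $p$, and an FPTAS for every fixed $p$.\\

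\noindent\textbf{Keywords:} robust optimization, DDID, selection problem, strong NP-hardness, approximation schemes
\end{abstract}

\section{Introduction}

In many robust optimization problems, a few of the uncertain parameters can be measured before a solution is implemented. Vayanos, Georghiou and Yu~\cite{VGY} introduced decision-dependent information discovery to model the choice of these measurements. We consider the case in which the measurements and the solution are each subject to a cardinality constraint only.

An instance consists of integers $1\leq p\leq n$ and $0\leq q\leq n$, nominal costs $c\in\mathbb Q^n$, deviations $d\in\mathbb Q^n_{>0}$ and a rational budget $\Gamma>0$. With $\Xi=\{\xi\in\mathbb R^n: 0\leq\xi\leq d,\ \sum_i\xi_i/d_i\leq\Gamma\}$, the problem is
\begin{equation}\label{eq:problem}\tag{\DSEL}
\OPT:=\min_{\substack{Q\subseteq[n]\\|Q|=q}}\Phi(Q),\qquad
\Phi(Q):=\max_{\mu\in\Xi}\ \min_{\substack{Y\subseteq[n]\\|Y|=p}}\ \max_{\substack{\xi\in\Xi\\ \xi_i=\mu_i\ \forall i\in Q}}\ \sum_{i\in Y}(c_i+\xi_i).
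\end{equation}
Thus the adversary commits to the costs of the queried items $Q$ before the solution $Y$ is chosen, and spends the rest of its budget afterwards. The decision version asks whether $\OPT\leq z$.

Without queries, the problem is polynomially solvable~\cite{BS}. Exact methods for DDID were developed in~\cite{PGDT,OPR}, and~\cite{OPR} shows that $\Phi(Q)$ can be evaluated in polynomial time. Recently, Chen, German, Omer and Poss~\cite{CGOP} proved that \DSEL\ is NP-complete for $p=2$, and polynomially solvable if $p=1$ or if all deviations are equal. Their reduction starts from a partition problem and uses a budget that grows with the instance. It leaves open whether small numbers or a small budget make the problem easy, and whether near-optimal queries can be found efficiently. To our knowledge, no stronger lower bound and no approximation scheme has been published.

We answer these questions. Theorem~\ref{thm:strong} shows that \DSEL\ is \emph{strongly} NP-complete for every fixed $p\geq 2$ and every fixed $\Gamma>0$. This includes $p=2$ and $\Gamma=1$, where $\Xi$ is a simplex. Theorem~\ref{thm:gap} shows that, when $p$ and $\Gamma$ belong to the input, approximation within a factor $1+n^{-2}$ is NP-hard, which rules out an FPTAS. In the other direction, let $c\geq0$ and let $|I|$ be the input length. Theorems~\ref{thm:fptas} and~\ref{thm:eptas} find $(1+\varepsilon)$-approximate query sets in time $(n/\varepsilon)^{O(p)}|I|^{O(1)}$ and $f(\varepsilon)|I|^{O(1)}$, respectively. Unless P${}={}$NP, there are therefore three distinct regimes:
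\begin{center}
\begin{tabular}{lll}
\hline
 & available & impossible\\
\hline
$p=1$ & polynomial algorithm~\cite{CGOP} & \\
fixed $p\geq2$ & FPTAS & pseudo-polynomial algorithm\\
$p$ in the input & EPTAS & FPTAS\\
\hline
\end{tabular}
\end{center}
The second line is consistent because $\OPT$ can have an exponentially large denominator even when the data are small integers. It also shows that Theorem~\ref{thm:gap} needs an argument beyond strong NP-hardness.

Several earlier works are related to ours. The pivot and the guards of Section~\ref{sec:strong} are adapted from the reduction of~\cite{CGOP}. Wojtczak~\cite{Woj} proved that subset sum with rational weights is strongly NP-complete while admitting an FPTAS. We use his telescoping weights with prime denominators, and add a conversion to a prescribed number of unit fractions, which our reduction requires. Our EPTAS uses a relaxation with few integer variables, a technique known from scheduling~\cite{Jan}. Among neighbouring models, selection with queries under a discrete budget is studied in~\cite{CGP}, and two-stage selection under the budget polytope, without queries, is shown to be NP-hard in~\cite{GHW}.

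Section~\ref{sec:ref} expresses $\Phi(Q)$ as a minimization problem. Sections~\ref{sec:strong} and~\ref{sec:gap} contain the two hardness results, and Section~\ref{sec:schemes} the approximation schemes. These three sections can be read independently. Both reductions start from the NP-complete problem \XC~\cite[SP2]{GJ}: given at least $h$ triples in $[3h]$, decide whether some of them partition $[3h]$.

\section{Reformulation of \DDID}\label{sec:ref}

We describe an \emph{observation} by the numbers $u_i=\mu_i/d_i$, $i\in Q$. It ranges over the vectors $u\in[0,1]^Q$ with $u(Q):=\sum_{i\in Q}u_i\leq\Gamma$. Let $\varphi(Q,u)$ be the value of the two inner stages, so that $\Phi(Q)=\max_u\varphi(Q,u)$. Dualizing the innermost continuous knapsack problem as in~\cite{BS} gives
\begin{equation}\label{eq:dual}
\varphi(Q,u)=\min_{|Y|=p,\ \theta\geq0}\ \theta\bigl(\Gamma-u(Q)\bigr)+\sum_{i\in Y\cap Q}(c_i+d_iu_i)+\sum_{i\in Y\setminus Q}\bigl(c_i+\pos{d_i-\theta}\bigr),
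\end{equation}
where the minimum is attained with $\theta\in\Theta:=\{0,d_1,\dots,d_n\}$.

A \emph{plan} for $Q$ consists of a number $\tau$ and finitely many \emph{states}. State $k$ has a weight $\lambda_k\geq0$, a threshold $\theta_k\geq0$ and a vector $y^k\in[0,1]^n$, and we require
\[
\sum_k\lambda_k=1,\qquad \sum_k\lambda_k\theta_k\leq\tau,\qquad \sum_iy^k_i=p\quad\text{for all }k.
\]
With $x:=\sum_k\lambda_ky^k$, the \emph{cost} of the plan is
\begin{equation}\label{eq:cost}
\Gamma\tau+\sum_{i\in Q}\bigl(c_ix_i+\pos{d_ix_i-\tau}\bigr)+\sum_{i\notin Q}\sum_k\lambda_ky_i^k\bigl(c_i+\pos{d_i-\theta_k}\bigr).
\end{equation}
Apart from the bound on the number of states, the next statement is a form of the linear programming reformulation of~\cite{OPR}. It holds for costs of any sign.

\begin{proposition}\label{prop:plan}
$\Phi(Q)$ is the minimum cost of a plan for $Q$, and can be computed in polynomial time. Some optimal plan has at most $p+2$ states.
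\end{proposition}
\begin{proof}
Restrict $\theta$ to any finite set of non-negative numbers containing $\Theta$. The expression minimized in~\eqref{eq:dual} is affine in $u$. By the minimax theorem, $\Phi(Q)$ is the minimum, over random pairs $(Y,\theta)$, of the maximum over $u$ of its expectation. Let $x_i=\Pr(i\in Y)$ and $\bar\theta=\mathbb E\theta$. Dualizing $u(Q)\leq\Gamma$ with multiplier $\tau-\bar\theta$ gives
\[
\max_u\Bigl\{\Gamma\bar\theta+\sum_{i\in Q}(d_ix_i-\bar\theta)u_i\Bigr\}=\min_{\tau\geq\bar\theta}\Bigl\{\Gamma\tau+\sum_{i\in Q}\pos{d_ix_i-\tau}\Bigr\}.
\]
This proves the formula for plans with binary vectors. Fractional vectors add nothing, since each $y^k$ is a convex combination of incidence vectors of $p$-sets. States with the same threshold can be merged by averaging their vectors. One state for each threshold in $\Theta$ thus suffices, and we obtain a linear program in $\tau$, $\lambda_k$ and $\lambda_ky^k$.

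Now take an optimal random pair, and let $a^s$ be the expected incidence vector of $Y\cap Q$ given $|Y\setminus Q|=s$. For each value $(Z,\theta)$ taken by $(Y\setminus Q,\theta)$, create a state with threshold $\theta$ and vector $\mathbf 1_Z+a^{|Z|}$. Consider the weights on these states that preserve $\mathbb E\theta$ and the $p+1$ probabilities $\Pr(|Z|=s)$. They all give plans with the same $\tau$ and the same $(x_i)_{i\in Q}$, so the cost is affine in the weights. The original weights have cost $\Phi(Q)$, and a basic optimal choice has at most $p+2$ positive weights.
\end{proof}

\section{Strong NP-hardness of \DDID}\label{sec:strong}

\subsection{Sums of unit fractions}

Given positive integers $a_0,a_1,\dots,a_m$ and $k\leq m$, problem \UFS\ asks for a set $I\subseteq[m]$ with $|I|=k$ and $\sum_{i\in I}1/a_i=1/a_0$.

\begin{lemma}\label{lem:ufs}
For every constant $k_0$, \UFS\ is NP-hard even if all numbers are bounded by a polynomial in $m$, $k\geq k_0$, $a_0\geq13$, and $a_i\geq3a_0$ for all $i\in[m]$.
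\end{lemma}
\begin{proof}
Take an instance of \XC\ with $N=3h$ elements and $M$ triples. Let $P_0<\dots<P_N$ be the first $N+1$ primes exceeding $M+N+2$. They are polynomially bounded by Chebyshev's estimates. Following~\cite{Woj}, give each triple $S$ the weight
\[
\omega(S):=\sum_{e\in S}\Bigl(\frac1{P_{e-1}}-\frac1{P_e}\Bigr),\qquad\text{and let}\quad T:=\frac1{P_0}-\frac1{P_N}.
\]
Write $\omega(S)=v/b$ in lowest terms, so that $0<v<b\leq P_N^6$. The integers $\kappa\geq3P_N^2$ with $v\kappa\equiv1\pmod b$ form an arithmetic progression of difference $b$. A prime $P_e$ divides none of its terms if $P_e\mid b$, and at most one of its first $N+2$ terms otherwise. Hence one of these $N+2$ terms, which we call $\kappa$, is coprime to $P_0\cdots P_N$. With $j:=(v\kappa-1)/b\in[\kappa]$, we have
\[
\omega(S)=\frac1{b\kappa}+\frac j\kappa,
\]
as in Golomb's expansion into Egyptian fractions~\cite{Gol}. We call $1/(b\kappa)$ the \emph{leading fraction} of $S$.

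Let $J$ be the maximum of $k_0$ and the numbers $j$ of all triples. For each triple choose $t$ with $2^tj\leq J<2^{t+1}j$. Then $j/\kappa$ is the sum of $2^{t+1}j-J$ copies of $1/(2^t\kappa)$ and $2(J-2^tj)$ copies of $1/(2^{t+1}\kappa)$. Each $\omega(S)$ is now split into exactly $J+1$ unit fractions, with polynomially bounded denominators that are at least $3P_N^2$. We list all $m:=M(J+1)$ fractions and set $k:=h(J+1)$.

An exact cover provides $k$ fractions with sum $T$. Conversely, suppose that some of the fractions sum to $T$. Let $\mathcal C$ be the set of triples whose leading fraction is used, let $n_e$ count the triples of $\mathcal C$ containing $e$, and put $n_0=n_{N+1}=1$. All non-leading fractions have denominators coprime to $P_0\cdots P_N$. The same then holds for the reduced denominator of
\[
\sum_{S\in\mathcal C}\omega(S)-T=\sum_{e=0}^N\frac{n_{e+1}-n_e}{P_e}.
\]
Thus $P_e$ divides $n_{e+1}-n_e$ for each $e$. Since $|n_{e+1}-n_e|\leq M<P_e$, all $n_e$ equal $1$, and $\mathcal C$ is an exact cover.

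Finally, multiply all listed denominators by $13(P_N-P_0)$ to obtain $a_1,\dots,a_m$. The target becomes $1/a_0$ with $a_0=13P_0P_N$, and $a_i\geq39P_N^2\geq3a_0$.
\end{proof}

\subsection{Polynomial reduction}

Fix $p\geq2$ and $\Gamma>0$, and take an instance as in Lemma~\ref{lem:ufs} with $k\geq2\Gamma$. Let $\chi=0$ if $p=2$ and $\chi=1$ otherwise, and set
\[
q:=k+1,\qquad\beta:=\frac{\Gamma}{2q+3}\leq\frac14,\qquad H:=2\max_ia_i,\qquad z_0:=9H+3\chi.
\]
The threshold is $z:=z_0-(p-2)(z_0+1)$, and the items are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & nominal cost & deviation\\
\hline
the \emph{pivot} $0$ & $4H-2a_0$ & $a_0/\beta$\\
a \emph{number item} for each $i\in[m]$ & $5H-2a_i$ & $a_i/\beta$\\
$q+2$ \emph{guards} & $0$ & $z_0/(3\beta)$\\
$p-2$ \emph{fillers} & $-(z_0+1)$ & $1/\beta$\\
\hline
\end{tabular}
\end{center}
A solution that omits a filler costs at least $z+1$. Every other solution consists of the fillers and a \emph{pair} of other items. Given an observation, the \emph{value} of a pair is the worst-case cost of this solution, not counting the nominal costs of the fillers. Thus $\Phi(Q)\leq z$ if and only if every observation leaves a pair of value at most $z_0$.

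\begin{proposition}\label{prop:strongyes}
If $I$ solves the instance of \UFS, then $\Phi(\{0\}\cup I)\leq z$.
\end{proposition}
\begin{proof}
Consider an observation, and write the remaining budget as $(3+e)\beta$. The guards have the largest deviation, so if $e\leq0$ a pair of guards has value at most $z_0$. Suppose $e>0$, and let $x:=\mu_0-2a_0$ and $y:=\min_{i\in I}(\mu_i-2a_i)$. Then
\[
2q-e=\frac{u(Q)}\beta=\frac{\mu_0}{a_0}+\sum_{i\in I}\frac{\mu_i}{a_i}\geq2q+\frac{x+y}{a_0},
\]
so $x+y\leq-ea_0$. The pivot and an item attaining $y$ form a pair of value at most $9H+x+y+\chi(3+e)\leq z_0$.
\end{proof}

\begin{proposition}\label{prop:strongno}
If the instance of \UFS\ has no solution, then $\Phi(Q)>z$ whenever $|Q|=q$.
\end{proposition}
\begin{proof}
For $x,y\in[-4,4]$, consider the following observation. Among the queried items, the pivot is revealed to cost $4H+x$, the number items and guards $5H+y$, and the fillers their nominal cost. The corresponding values of $u_i/\beta$ are
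\[
2+\frac x{a_0},\qquad2+\frac y{a_i},\qquad\frac{5H+y}{3H+\chi},\qquad0,
\]
so $u\in[0,1]^Q$. We will choose $x,y$ such that $u(Q)<2q\beta$, which leaves a budget larger than $3\beta$. The following pairs then have value larger than $z_0$.
\begin{itemize}
\item A pair with an unqueried guard, since the guard alone can be raised above $z_0$.
\item Any other pair with an unqueried number item $i$. Its value is at least $(5H+a_i)+(4H-2a_0)\geq9H+a_0$.
\item The unqueried pivot with a queried item. The value is at least $(4H+a_0)+(5H-4)$.
\item Two queried items other than the pivot. The value is at least $10H-8$.
\end{itemize}
The only remaining pairs consist of the queried pivot and another queried item. Their value is at least $9H+x+y$, and at least $z_0+x+y$ if no filler is queried.

If $Q$ contains a guard or a filler, take $(x,y)=(4,0)$. Then $u(Q)/\beta\leq2q+\frac4{13}-\frac13<2q$ and $9H+4>z_0$. If $Q\subseteq[m]$, take $y=-1$. Then $u(Q)<2q\beta$, and no pair remains. Otherwise $Q=\{0\}\cup I$ with $I\subseteq[m]$ and $|I|=k$. As $\sum_{i\in I}1/a_i\neq1/a_0$, there are arbitrarily small $x,y$ with
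\[
x+y>0\qquad\text{and}\qquad\frac x{a_0}+y\sum_{i\in I}\frac1{a_i}<0.
\]
In each case, every pair has value larger than $z_0$.
\end{proof}

\begin{theorem}\label{thm:strong}
For every fixed integer $p\geq2$ and every fixed rational $\Gamma>0$, \DSEL\ is NP-complete even if $c$, $d$ and $z$ consist of non-negative integers bounded by a polynomial in $n$.
\end{theorem}
\begin{proof}
Membership in NP follows from Proposition~\ref{prop:plan}; see also~\cite{CGOP}. Hardness follows from Lemma~\ref{lem:ufs} and Propositions~\ref{prop:strongyes} and~\ref{prop:strongno}. To obtain non-negative integers, add $z_0+1$ to each nominal cost and $p(z_0+1)$ to $z$. Then multiply $c$, $d$ and $z$ by the numerator of $\Gamma$.
\end{proof}

\section{Hardness of approximating \DDID}\label{sec:gap}

The gap in the previous reduction can be exponentially small. To obtain an inverse polynomial gap, we build an instance that calls for a plan with many prescribed states. Each state must select exactly $p$ items, which imposes one linear equation on $Q$. Some of these equations make $Q$ repeat a binary pattern, and the others test that pattern.

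\subsection{A system of binary equations}

An instance of \BS\ consists of integers $1\leq h\leq w$ and a matrix $A\in\{-1,0,1\}^{N\times W}$, where $W=2w$. With
\[
f_{kt}:=\frac{t-\frac12+\frac14A_{kt}}{W}\in(0,1),
\]
it asks for $\zeta\in\{0,1\}^W$ such that $\sum_t\zeta_t=2h$ and $\sum_tf_{kt}\zeta_t=h$ for all $k\in[N]$.

\begin{lemma}\label{lem:bs}
\BS\ is NP-hard.
\end{lemma}
\begin{proof}
Given triples $S_1,\dots,S_w\subseteq[3h]$, let the rows of $A$ represent the zero form and the linear forms
\[
\zeta_t-\zeta_{W+1-t}\quad(t\in[w]),\qquad\sum_{t\in[w]:\,e\in S_t}\zeta_t-\sum_{t\in[w]:\,e+1\in S_t}\zeta_t\quad(e\in[3h-1]).
\]
Subtracting the equation of the zero row from the others shows that every solution satisfies $A\zeta=0$. Its first half therefore selects $h$ triples that cover all elements equally often, hence exactly once. Conversely, extend the incidence vector of an exact cover by $\zeta_{W+1-t}=\zeta_t$. Then $\sum_t\zeta_t=2h$, $A\zeta=0$ and $\sum_t(t-\frac12)\zeta_t=hW$.
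\end{proof}

Fix such an instance and let $m:=NW$. By repeating rows we may assume that $m$ exceeds any given constant, and we do so without further mention. All constants hidden in $O(\cdot)$ are absolute. We write $a\lesssim b$ for $a\leq b+O(1/m)$, and $a\approx b$ for $|a-b|=O(1/m)$. Set
\[
D:=m^3,\qquad\eta:=m^{-3},\qquad R:=m^8,\qquad p:=m^{16}.
\]

\subsection{Construction of the instance}

We will have $q=O(m^9)$ and $\Gamma:=(p+q)/2\geq q$, so every $u\in[0,1]^Q$ is an observation. Negative costs are allowed until the last step of the proof.

We describe item $i$ by its \emph{radius} $\rho_i:=d_i/2$ and its \emph{depth} $e_i:=-c_i-\rho_i$. For a queried item, put $s_i:=2u_i-1\in[-1,1]$. Its revealed cost is $-\ell_i$, where $\ell_i:=e_i-\rho_is_i$ is its \emph{level}. For $\theta=2r$, the first term of~\eqref{eq:dual} equals $pr-r\sum_{i\in Q}s_i$, and
\begin{equation}\label{eq:unqueried}
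c_i+\pos{d_i-2r}=|\rho_i-r|-e_i-r.
\end{equation}
For any $\alpha$, the sum of any $p$ of the numbers $v_1,\dots,v_n$ is at least $p\alpha-\sum_i\pos{\alpha-v_i}$. Take $\alpha=\pi-r$. For every $Y$ and every $\pi\in\mathbb R$, the expression minimized in~\eqref{eq:dual} is then at least
\begin{equation}\label{eq:L}
L(r,\pi):=p\pi-\sum_{i\in Q}\bigl(rs_i+\pos{\pi+\ell_i-r}\bigr)-\sum_{i\notin Q}\pos{\pi+e_i-|\rho_i-r|}.
\end{equation}

\paragraph{States.} Let $\bar r:=D/5$ and $X(a):=(D+6w+a)/(5D)$. For $0\leq a\leq m$,
\begin{equation}\label{eq:X}
X(a)=\tfrac15+O(m^{-2}),\qquad \bar r/X(a)\approx D-6w-a.
\end{equation}
We define states $k=0,\dots,K$ with radii $r_0<\dots<r_K$, weights $\lambda_k$, and cumulative weights $\Lambda_k:=\lambda_0+\dots+\lambda_k$.
\begin{itemize}
\item The \emph{low} states $k=0,\dots,N+1$ have $r_k:=w+12k\eta\approx w$. Their weights are given by $\Lambda_k:=X(kW)$ for $k\leq N$ and $\Lambda_{N+1}:=4/5$.
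\item Next, in order of increasing radius, there is one state for each integer $a\in[w,m-w]$. It has radius $D-6w-a$ and weight $\eta$. Its \emph{window} is $\{a-w+1,\dots,a+w\}$.
\item The last state $K$ is defined by $\Lambda_K=1$ and $\sum_k\lambda_kr_k=\bar r$.
\end{itemize}
The states $k\geq N+2$ are called \emph{high}. We have $\lambda_K=\frac15-O(m^{-2})$, and $\sum_k\lambda_k(D-r_k)=4D/5$ gives $\lambda_K(D-r_K)\approx4w/5$. Hence $r_K\approx D-4w$. It follows that $K=O(m)$, consecutive radii differ by at least $12\eta$, all high radii lie in $[D-O(m),D]$, and all weights are at least $\eta/3$.

Each item will be given a \emph{reference level} $\ell_i$, or equivalently a reference value $s_i\in[-1,1]$, which the adversary reveals by default. In terms of these values, define
\[
T_i(k):=\pos{e_i-|\rho_i-r_k|},\qquad G_i(k):=r_ks_i+\pos{\ell_i-r_k}-T_i(k),\qquad\bar G_i:=\sum_k\lambda_kG_i(k).
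\]
Querying item $i$ lowers $L(r_k,0)$ by $G_i(k)$. All radii, depths and levels will be $O(D)$, and so will all $T_i(k)$ and $G_i(k)$. There are three kinds of items.

\paragraph{Variable items.} For $k\in[N]$ and $t\in[W]$, item $j:=(k-1)W+t$ is the $t$-th item of \emph{row} $k$. It has reference level $\ell_j:=r_k$ and radius $\rho_j:=\bar r/X(a_j)$, where $a_j:=j-\frac12+\frac14A_{kt}$. Since $X$ is affine,
\begin{equation}\label{eq:fraction}
\bar r/\rho_j=\Lambda_{k-1}+\lambda_kf_{kt}.
\end{equation}
Its depth $e_j$ is chosen in $[w-\frac18,w+\frac18]$. For any such depth, \eqref{eq:X} and $a_j\in[j-\frac34,j-\frac14]$ give
\begin{equation}\label{eq:window}
e_j-|\rho_j-r_l|\ \begin{cases}\geq1/10&\text{if state $l$ has a window containing $j$,}\\ \leq-1/10&\text{for every other state $l$.}\end{cases}
\end{equation}
On this interval, $\bar G_j$ is therefore an affine function of $e_j$, and
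\[
\bar G_j=X(a_j)(e_j-r_k)+O(m^2\eta)\approx(e_j-w)/5.
\]
We let $e_j$ be its zero. Thus $\bar G_j=0$ and $e_j\approx w$.

\paragraph{Pins.} For each state $k$ there are $R$ \emph{pins} of type $k$, with
\[
\rho_i:=\bar r/\Lambda_k\in[D/5,D],\qquad\ell_i:=r_k+6\eta,\qquad s_i:=\tfrac12,\qquad e_i:=\ell_i+\rho_i/2.
\]
Their role is to enforce the weights $\lambda_k$. We set $q:=R(K+1)+2hN$.

\paragraph{Bulk items.} Let $\nu_0:=2hN$, $\nu_k:=2h(N-k)+h$ for $k\in[N]$, $\nu_k:=W-2h$ for the states with a window, and $\nu_{N+1}=\nu_K:=0$. For each state $k$ there are
\[
M_k:=p-R(K+1-k)-\nu_k
\]
\emph{bulk items} of type $k$. Their role is to enforce the thresholds $2r_k$. They have radius $r_k$ and depth $\delta_k$, where
\begin{equation}\label{eq:delta}
M_k\delta_k+\sum_{i\text{ variable or pin}}T_i(k)+\sum_{i\text{ pin}}G_i(k)=3p\eta.
\end{equation}
The two sums are $O(m^{12})$, while $p\eta=m^{13}$ and $M_k=p-O(m^9)$. Hence $\delta_k\in[2\eta,4\eta]$. In particular, such an item has $T_i(k)=\delta_k$ and $T_i(l)=0$ for $l\neq k$. Its reference is $s_i:=-1$ if $k$ is low, and $\ell_i:=9w/8$ if $k$ is high.

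\medskip
This completes the construction, which takes polynomial time. Let $z:=-3p\eta$. By~\eqref{eq:delta}, when all queried items are at their reference levels,
\begin{equation}\label{eq:reference}
L(r_k,0)=z+\sum_{i\notin Q,\ i\text{ pin}}G_i(k)-\sum_{i\in Q,\ i\text{ not a pin}}G_i(k).
\end{equation}

\subsection{Study of the adversary's options}

We first compare the benefits of querying the three kinds of items.

\begin{lemma}\label{lem:gains}
The following bounds hold.
\begin{center}
\begin{tabular}{lccc}
\hline
item $i$ & $G_i(l)$, $l$ low & $G_i(l)$, $l$ high & $\bar G_i$\\
\hline
variable & $\lesssim0$ & $\lesssim0$ & $=0$\\
pin & $\gtrsim w/2$ & $\gtrsim-w$ & $\geq1/10$\\
bulk & $\lesssim w/8$ & $\lesssim-9w/8$ & $\leq-1/10$\\
\hline
\end{tabular}
\end{center}
\end{lemma}
\begin{proof}
A variable item has $e_i\approx\ell_i\approx w$ and $r_l/\rho_i=O(1)$. Hence $r_ls_i\approx0$ and $\pos{\ell_i-r_l}\approx0$.

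A pin of low type has $\ell_i\approx w$. If $l$ is low, then $T_i(l)=0$ and $G_i(l)\geq r_l/2\geq w/2$. If $l$ is high, the inequality $\rho_i/2-|\rho_i-r_l|\leq r_l/2$ gives $T_i(l)\leq\ell_i+r_l/2$, so $G_i(l)\geq-\ell_i$.

A pin of high type has $D/5\leq\rho_i\leq D/4$ and $\ell_i=D-O(m)$. If $l$ is low, then $T_i(l)=\ell_i+r_l-\rho_i/2$ and $G_i(l)=(\rho_i-3r_l)/2\geq w$. If $l$ is high, then $T_i(l)\leq\pos{\ell_i-r_l}+3\rho_i/2$, so $G_i(l)\geq(r_l-3\rho_i)/2>0$.

A bulk item of low type has $\ell_i\approx w$, so $G_i(l)\lesssim-r_l$ for all $l$. A bulk item of high type $k$ has $s_i=(\delta_k-9w/8)/r_k<0$. Hence $G_i(l)\leq w/8$ if $l$ is low, and $G_i(l)\leq r_ls_i\approx-9w/8$ if $l$ is high.

The low states have total weight $4/5$. Averaging gives $\bar G_i\gtrsim w/5$ for pins and $\bar G_i\lesssim-w/8$ for bulk items, and $w\geq1$.
\end{proof}

The next lemma shows that the adversary only needs to consider the radii $r_k$.

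\begin{lemma}\label{lem:radii}
For every $Q$ with $|Q|=q$, every observation $u$, and all $\pi_0,\dots,\pi_K\in[-\eta,\eta]$, we have $\varphi(Q,u)\geq\min_kL(r_k,\pi_k)$.
\end{lemma}
\begin{proof}
Let $\theta=2r\in\Theta$ attain the minimum in~\eqref{eq:dual}, so that $r\in[0,D]$. Let $r_k$ be a state radius closest to $r$, let $g:=|r-r_k|\leq D$, and put $\pi:=\pi_k+\min(g,\eta)$. We compare $L(r,\pi)$ with $L(r_k,\pi_k)$ term by term.

The bracket of an unqueried bulk item of type $k$ does not increase. That of an unqueried bulk item of type $l\neq k$ is zero, since $|r_l-r|\geq6\eta\geq\pi+\delta_l$. There are $O(m^9)$ other items, and the term of each changes by at most $3g$. As $\min(g,\eta)\geq g\eta/D$,
\[
\varphi(Q,u)\geq L(r,\pi)\geq L(r_k,\pi_k)+m^{10}g-O(m^9g)\geq L(r_k,\pi_k).\qedhere
\]
\end{proof}

If most pins are queried, the adversary can turn this minimum into an average.

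\begin{lemma}\label{lem:balance}
Let $|Q|=q$, with at most $12m$ pins outside $Q$. Consider an observation in which the queried pins are at their reference levels, and numbers $\pi_k\in[-\eta,\eta]$ such that $L(r_k,\pi_k)=z+O(mD)$ for all $k$. Then
\[
\Phi(Q)\geq\bar L:=\sum_k\lambda_kL(r_k,\pi_k).
\]
\end{lemma}
\begin{proof}
Let $\Delta_k:=\bar L-L(r_k,\pi_k)$, $\Delta_{K+1}:=0$ and $\gamma_k:=\Delta_k-\Delta_{k+1}$. For each $k$, subtract equal amounts, of total $\gamma_k$, from the levels of the queried pins of type $k$. Each level moves by $O(mD/R)=O(m^{-4})$, which is less than $\eta$. For these pins, $s_i$ therefore stays in $[-1,1]$, and $\pi_l+\ell_i-r_l$ stays positive for $l\leq k$ and negative for $l>k$. The sum of their values $s_i$ grows by $\gamma_k\Lambda_k/\bar r$. Hence $L(r_l,\pi_l)$ grows by
\[
\sum_{k\geq l}\gamma_k-\frac{r_l}{\bar r}\sum_k\gamma_k\Lambda_k=\Delta_l-\frac{r_l}{\bar r}\sum_k\lambda_k\Delta_k=\Delta_l.
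\]
All values $L(r_l,\pi_l)$ now equal $\bar L$, and Lemma~\ref{lem:radii} applies.
\end{proof}

\subsection{Polynomial reduction}

Call a set $Q$ of size $q$ \emph{regular} if it contains all pins and no bulk item. It then contains $2hN$ variable items. For a regular $Q$, we define vectors $y^0,\dots,y^K$ from the reference levels.
\begin{itemize}
\item For $i\notin Q$, let $y^k_i:=1$ if $T_i(k)>0$, and $y^k_i:=0$ otherwise.
\item For $i\in Q$, let $y^k_i:=1$ if $\ell_i>r_k$, and $y^k_i:=0$ if $\ell_i<r_k$. If $\ell_i=r_k$, then $i$ is the $t$-th item of row $k$ for some $t$, and we let $y^k_i:=f_{kt}$.
\end{itemize}
The \emph{load} of state $k$ is $n_k:=\sum_iy^k_i$. It is a multiple of $1/(4W)$.

\begin{lemma}\label{lem:loads}
Some regular $Q$ has all loads equal to $p$ if and only if the instance of \BS\ has a solution.
\end{lemma}
\begin{proof}
Pins and bulk items contribute $R(K+1-k)+M_k=p-\nu_k$ to $n_k$. So $n_k=p$ means that the variable items contribute $\nu_k$. This always holds for $k\in\{0,N+1,K\}$.

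For a state with a window, \eqref{eq:window} shows that $n_k=p$ if and only if exactly $2h$ items of the window are queried. The windows are all the sets of $W$ consecutive integers in $[m]$. These conditions together thus say that all rows have the same pattern $\zeta\in\{0,1\}^W$ of queried items, with $\sum_t\zeta_t=2h$.

In that case, the variable items contribute $2h(N-k)+\sum_tf_{kt}\zeta_t$ to the load of a state $k\in[N]$. This equals $\nu_k$ if and only if $\sum_tf_{kt}\zeta_t=h$.
\end{proof}

\begin{proposition}\label{prop:gapyes}
If the instance of \BS\ has a solution, then $\OPT\leq z$.
\end{proposition}
\begin{proof}
Take $Q$ from Lemma~\ref{lem:loads}. The states $(\lambda_k,2r_k,y^k)$ and $\tau:=2\bar r$ form a plan. In its cost~\eqref{eq:cost}, we distribute the term
\[
\Gamma\tau=(p+q)\bar r=\sum_i\sum_k\lambda_kr_ky^k_i+\sum_{i\in Q}\bar r
\]
among the items. By~\eqref{eq:unqueried}, an unqueried item then contributes $-\sum_k\lambda_kT_i(k)$.

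A queried item has $x_i=\bar r/\rho_i$, by~\eqref{eq:fraction} or by the definition of the pins, so $d_ix_i=\tau$. Since $c_i=-\ell_i-\rho_i(1+s_i)$, it contributes
\[
c_ix_i+\bar r+\sum_k\lambda_kr_ky^k_i=-\bar rs_i-\sum_k\lambda_k\pos{\ell_i-r_k}.
\]
The plan therefore costs $\sum_k\lambda_kL(r_k,0)$. This equals $z$ by~\eqref{eq:reference}, because variable items have $\bar G_i=0$. Proposition~\ref{prop:plan} gives $\Phi(Q)\leq z$.
\end{proof}

\begin{proposition}\label{prop:gapno}
If the instance of \BS\ has no solution, then $\OPT\geq z+m^{-8}$.
\end{proposition}
\begin{proof}
Let $|Q|=q$. Suppose that $Q$ omits $a$ pins and contains $b$ bulk items. It then contains $2hN+a-b$ of the $m$ variable items, so $|a-b|\leq m$. We start from the reference observation.

\medskip\noindent\textbf{(a) Case $a\geq12m$.} We use~\eqref{eq:reference} and Lemma~\ref{lem:gains}, bounding each error $O(1/m)$ by $w/100$:
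\[
\frac{L(r_k,0)-z}{w}\geq\begin{cases}0.49a-0.135(a+m)-0.01m&\text{if $k$ is low,}\\-1.01a+1.115(a-m)-0.01m&\text{if $k$ is high.}\end{cases}
\]
Both expressions are at least $m/10$. Lemma~\ref{lem:radii} gives $\Phi(Q)\geq z+1$.

\medskip\noindent\textbf{(b) Case $a<12m$ and $a+b\geq1$.} The sums in~\eqref{eq:reference} have $O(m)$ terms, so $L(r_k,0)=z+O(mD)$. Lemmas~\ref{lem:balance} and~\ref{lem:gains} give $\Phi(Q)\geq z+(a+b)/10$.

\medskip\noindent\textbf{(c) Case $a=b=0$.} Now $Q$ is regular, $\sum_l\lambda_lL(r_l,0)=z$, and $L(r_l,0)=z+O(mD)$ for all $l$. By Lemma~\ref{lem:loads}, some state $k$ has $|p-n_k|\geq1/(4W)$. Let $\pi_k=\pm\eta$ have the sign of $p-n_k$, and let $\pi_l:=0$ for $l\neq k$. If $k\in[N]$, also move the levels of the queried items of row $k$ from $r_k$ to $r_k-\pi_k$, which keeps their values $s_i$ in $[-1,1]$. We compute the resulting change in $\sum_l\lambda_lL(r_l,\pi_l)$.

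The term $p\pi$ adds $\lambda_k\pi_kp$. For a moved item $i$, the value $s_i$ grows by $\pi_k/\rho_i$. Its bracket decreases by $\pi_k$ in the states $l<k$ and remains zero in the others. By~\eqref{eq:fraction}, this item adds
\[
\pi_k\bigl(\Lambda_{k-1}-\bar r/\rho_i\bigr)=-\lambda_k\pi_ky^k_i.
\]
For any other item, the argument of its bracket in $L(r_k,0)$ has absolute value at least $2\eta$, and is positive exactly when $y^k_i=1$. Such an item also adds $-\lambda_k\pi_ky^k_i$.

Finally, $L(r_k,\pi_k)$ has changed by $O(m\eta)$, because pins and bulk items contribute $p-O(m)$ to $n_k$ and there are only $m$ other items. The other values $L(r_l,0)$ are affected by the moved items only, so they too change by $O(m\eta)$. Lemma~\ref{lem:balance} therefore applies and gives
\[
\Phi(Q)\geq z+\lambda_k\pi_k(p-n_k)\geq z+\frac{\eta^2}{12W}\geq z+m^{-8}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:gap}
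It is NP-hard to approximate \DSEL\ with $c\geq0$ within a factor $1+n^{-2}$. In particular, the problem has no FPTAS unless $\mathrm P=\mathrm{NP}$.
\end{theorem}
\begin{proof}
All nominal costs in the construction are at least $-2D$. Adding $2D$ to each of them makes them non-negative and increases every $\Phi(Q)$ by $2Dp$. The threshold becomes $z':=z+2Dp\in(0,2m^{19})$. Since $n\geq p=m^{16}$, we have $(1+n^{-2})z'<z'+m^{-8}$. The claim follows from Lemma~\ref{lem:bs} and Propositions~\ref{prop:gapyes} and~\ref{prop:gapno}, as $\Phi$ can be evaluated in polynomial time.
\end{proof}

\section{Approximation schemes for \DDID}\label{sec:schemes}

In this section $c\geq0$. We may assume $\Gamma\geq1$, because for $\Gamma<1$ replacing $(d,\Gamma)$ by $(\Gamma d,1)$ leaves $\Xi$ unchanged. Then $d/n\in\Xi$, so $\min_id_i/n\leq\OPT\leq\sum_i(c_i+d_i)$. By trying polynomially many powers of two, we may assume that we know a number $V$ with $\OPT\leq V<2\,\OPT$. Both algorithms produce a list of query sets, evaluate $\Phi$ on each, and return the best. It suffices to achieve the ratio $1+O(\varepsilon)$ when $1/\varepsilon$ is an integer at least $10$.

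\subsection{Discretization of the plans}

A \emph{partial plan} is defined like a plan, except that the two equations are relaxed to $\sum_k\lambda_k\leq1$ and $g_k:=p-\sum_iy^k_i\geq0$. Its cost is still~\eqref{eq:cost}, and its \emph{defect} is $1-\sum_k\lambda_k+\sum_k\lambda_kg_k$.

\begin{lemma}\label{lem:repair}
If $Q$ has a partial plan of cost $C$ and defect at most $\alpha<1$, then $\Phi(Q)\leq C/(1-\alpha)$.
\end{lemma}
\begin{proof}
Delete the states with $g_k\geq1$. Every other $y^k$ lies in the integral polytope $\{y\in[0,1]^n:p-1\leq\sum_iy_i\leq p\}$. Hence $y^k\geq(1-g_k)\hat y^k$ for some $\hat y^k\in[0,1]^n$ of sum $p$. Replace $(\lambda_k,y^k)$ by $((1-g_k)\lambda_k,\hat y^k)$. The cost does not increase, being monotone in the vectors $\lambda_ky^k$, and the total weight is at least $1-\alpha$. Dividing $\tau$ and the weights by this total gives a plan, and divides the cost by the same number.
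\end{proof}

Let $K:=\min(p+2,\varepsilon^{-2}+1)$ and $\sigma:=\varepsilon V/\Gamma$. A \emph{profile} consists of non-negative numbers $\tau$ and $(\lambda_k,\theta_k)_{k\in[K]}$ such that
\begin{itemize}
\item $\tau\leq2V/\Gamma$ and $\theta_k\leq\sigma/\varepsilon^2$ are multiples of $\sigma$, and the $\lambda_k$ are multiples of $\varepsilon/K$;
\item $1-2\varepsilon\leq\sum_k\lambda_k\leq1$ and $\sum_k\lambda_k\theta_k\leq\tau$.
\end{itemize}
There are $(K/\varepsilon)^{O(K)}$ profiles, and both algorithms try all of them. A \emph{completion} of a profile is a set $Q$ of size $q$ together with vectors $y^k\in[0,1]^n$ of sum $p$. It defines a partial plan for $Q$.

\begin{lemma}\label{lem:profile}
Some profile has a completion of cost at most $\OPT+2\varepsilon V$.
\end{lemma}
\begin{proof}
Take an optimal $Q$ and, by Proposition~\ref{prop:plan}, an optimal plan with at most $p+2$ states. It satisfies $\tau\leq V/\Gamma$. Delete the states with $\theta_k>\sigma/\varepsilon^2=V/(\varepsilon\Gamma)$. By Markov's inequality their total weight is at most $\varepsilon$. Round the other thresholds up to multiples of $\sigma$, and replace $\tau$ by the least multiple of $\sigma$ that is at least $\tau+\sigma$. This adds at most $2\Gamma\sigma=2\varepsilon V$ to the cost.

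Merge the states with equal thresholds, so that at most $K$ remain. Round their weights down to multiples of $\varepsilon/K$, which loses weight at most $\varepsilon$ and does not increase the cost. Finally, add states of weight zero if necessary.
\end{proof}

We call a profile \emph{good} if it has such a completion. For a fixed profile, the cost~\eqref{eq:cost} is $\Gamma\tau$ plus one term per item. If $y=(y^1_i,\dots,y^K_i)\in[0,1]^K$, the term of item $i$ is
\[
F^1_i(y):=c_i\lambda^\top y+\pos{d_i\lambda^\top y-\tau}\qquad\text{or}\qquad F^0_i(y):=\sum_k\lambda_ky_k\bigl(c_i+\pos{d_i-\theta_k}\bigr),
\]
according to whether $i$ is queried or not. Both functions are convex and non-negative, and vanish at $0$. Since $\sum_k\lambda_k\theta_k\leq\tau$,
\begin{equation}\label{eq:large}
F^0_i(y),\ F^1_i(y)\ \geq\ (c_i+d_i)\lambda^\top y-\tau.
\end{equation}

\subsection{An FPTAS for fixed $p$}

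\begin{theorem}\label{thm:fptas}
For $c\geq0$, a set $Q$ of size $q$ with $\Phi(Q)\leq(1+\varepsilon)\OPT$ can be found in time $(n/\varepsilon)^{O(p)}|I|^{O(1)}$.
\end{theorem}
\begin{proof}
For each profile, we minimize the cost over the sets $Q$ of size $q$ and the vectors $y^k\in[0,1]^n$ whose entries are multiples of $\varepsilon/n$ and whose sums lie in $[p-\varepsilon,p]$. A dynamic program processes the items one at a time, recording the number of queries and the $K$ partial sums. It uses $(n/\varepsilon)^{O(K)}$ operations on numbers of polynomial length, and $K\leq p+2$.

Rounding down the entries of a completion gives a feasible solution of no larger cost. For a good profile, the program thus returns a partial plan of cost at most $\OPT+2\varepsilon V$ and defect at most $3\varepsilon$. By Lemma~\ref{lem:repair}, its query set satisfies $\Phi(Q)\leq\frac{1+4\varepsilon}{1-3\varepsilon}\OPT$.
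\end{proof}

\subsection{An EPTAS for arbitrary $p$}

We use the theorem of Lenstra and Kannan~\cite{Len,Kan}: a mixed-integer linear program with $\nu$ integer variables can be solved in time $g(\nu)$ times a fixed polynomial in its encoding length, for a computable function $g$.

\begin{theorem}\label{thm:eptas}
For $c\geq0$ and arbitrary $p$, $q$ and $\Gamma$, a set $Q$ of size $q$ with $\Phi(Q)\leq(1+\varepsilon)\OPT$ can be found in time $f(\varepsilon)|I|^{O(1)}$, for a computable function $f$.
\end{theorem}
\begin{proof}
Let $\delta:=\varepsilon V/K$. Item $i$ is \emph{large} if $c_i+d_i>KV/\varepsilon$. The large items form one class, and the others are divided into classes according to $(\lfloor c_i/\delta\rfloor,\lfloor d_i/\delta\rfloor)$. There are $O((K/\varepsilon)^4)$ classes. For each profile we solve the following relaxation, in which a fraction $o_i$ of item $i$ is queried:
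\begin{align*}
\min\quad&\Gamma\tau+\sum_i\bigl(o_iF^1_i(a_i)+(1-o_i)F^0_i(b_i)\bigr)\\
\text{s.t.}\quad&\sum_i\bigl(o_ia_i+(1-o_i)b_i\bigr)=(p,\dots,p),\\
&\sum_io_i=q,\qquad\sum_{i\in C}o_i\in\mathbb Z\quad\text{for each class }C,\\
&o_i\in[0,1],\qquad a_i,b_i\in[0,1]^K.
\end{align*}
In the variables $o_i$, $o_ia_i$ and $(1-o_i)b_i$, this is a mixed-integer linear program with one integer variable per class. Since $K\leq\varepsilon^{-2}+1$, the total time is as claimed. Every completion is feasible, so for a good profile the optimum is at most $\OPT+2\varepsilon V\leq2V$. It remains to round an optimal solution for such a profile.

Fix the vectors $a_i,b_i$ and the class totals, and replace $o$ by an optimal vertex of the remaining linear program. Let $E$ be the set of items with $0<o_i<1$. A class that meets $E$ contains at least two of its items, because class totals are integers. Counting the equations that involve $E$ gives $|E|\leq K+|E|/2$, so $|E|\leq2K$.

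An item outside $E$ is queried with vector $a_i$ if $o_i=1$, and unqueried with vector $b_i$ if $o_i=0$. For each class $C$ meeting $E$, let $t:=\sum_{i\in C\cap E}o_i$. This is an integer with $0<t<|C\cap E|$, and we query any $t$ items of $C\cap E$. In total, exactly $q$ items are queried.

\medskip\noindent\textbf{(a) $C$ is not the class of large items.} Give the queried and the unqueried items of $C\cap E$, respectively, the vectors
\[
\frac1t\sum_{i\in C\cap E}o_ia_i\qquad\text{and}\qquad\frac1{|C\cap E|-t}\sum_{i\in C\cap E}(1-o_i)b_i.
\]
The sum of the vectors is preserved. Within $C$, the functions $F^1_i$ differ from each other by at most $2\delta$, and so do the functions $F^0_i$. By convexity, the cost increases by at most $2\delta|C\cap E|$. Over all classes, the increase is at most $4K\delta=4\varepsilon V$.

\medskip\noindent\textbf{(b) $C$ is the class of large items.} Give the items of $C\cap E$ the zero vector. The cost does not increase. By~\eqref{eq:large} and $\tau\leq2V$, the defect increases by
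\[
\sum_{i\in C\cap E}\lambda^\top\bigl(o_ia_i+(1-o_i)b_i\bigr)\leq\frac{\varepsilon}{KV}\,(2V+2K\tau)\leq6\varepsilon.
\]

We obtain a partial plan of cost at most $\OPT+6\varepsilon V$ and defect at most $8\varepsilon$. By Lemma~\ref{lem:repair}, its query set satisfies $\Phi(Q)\leq\frac{1+12\varepsilon}{1-8\varepsilon}\OPT$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BS} D.~Bertsimas and M.~Sim. Robust discrete optimization and network flows. \emph{Mathematical Programming}, 98:49--71, 2003.
\bibitem{CGOP} X.~Chen, S.~German, J.~Omer and M.~Poss. Robust decision-dependent information discovery is harder than robust optimization. arXiv:2611.32110, 2026.
\bibitem{CGP} X.~Chen, M.~Goerigk and M.~Poss. The robust selection problem with information discovery. arXiv:2501.02510, 2025.
\bibitem{GJ} M.~R.~Garey and D.~S.~Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{GHW} M.~Goerigk, D.~Henke and L.~Wulf. The complexity landscape of two-stage robust selection problems with budgeted uncertainty. arXiv:2602.16465, 2026.
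\bibitem{Gol} S.~W.~Golomb. An algebraic algorithm for the representation problems of the Ahmes papyrus. \emph{American Mathematical Monthly}, 69:785--786, 1962.
\bibitem{Jan} K.~Jansen. An EPTAS for scheduling jobs on uniform processors: using an MILP relaxation with a constant number of integral variables. \emph{SIAM Journal on Discrete Mathematics}, 24:457--485, 2010.
\bibitem{Kan} R.~Kannan. Minkowski's convex body theorem and integer programming. \emph{Mathematics of Operations Research}, 12:415--440, 1987.
\bibitem{Len} H.~W.~Lenstra, Jr. Integer programming with a fixed number of variables. \emph{Mathematics of Operations Research}, 8:538--548, 1983.
\bibitem{OPR} J.~Omer, M.~Poss and M.~Rougier. Combinatorial robust optimization with decision-dependent information discovery and polyhedral uncertainty. \emph{Open Journal of Mathematical Optimization}, 5, article~5, 2024.
\bibitem{PGDT} R.~Paradiso, A.~Georghiou, S.~Dabia and D.~T\"onissen. Exact and approximate schemes for robust optimization problems with decision-dependent information discovery. \emph{INFORMS Journal on Computing}, 2025.
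\bibitem{VGY} P.~Vayanos, A.~Georghiou and H.~Yu. Robust optimization with decision-dependent information discovery. arXiv:2004.08490, 2020.
\bibitem{Woj} D.~Wojtczak. On strong NP-completeness of rational problems. In \emph{Proceedings of CSR 2018}. arXiv:1802.09465.
\end{thebibliography}

\end{document}
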